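# A Calculus Proof of the Optimality and Uniqueness Conditions for Nonsmooth Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the estimation of a linear map by $\ell_1$ minimization when some measurements carry errors of unlimited size. The main theorem of Bako and Ohlsson on this problem characterizes the minimizers and decides when the minimizer is unique. We prove the whole theorem without subdifferentials, separation or linear programming duality. The required multipliers are read off from the vanishing gradient of one smooth function, and the same computation serves for optimality and for uniqueness. The argument extends to systems with several outputs.

## 1 Introduction

### 1.1 Problem and motivations

Let the data $(x_t,y_t)\in\mathbb R^n\times\mathbb R$, $t=1,\dots,N$, be related by
$$y_t=x_t^\top\theta^o+f_t+e_t,\tag{1}$$
where $\theta^o$ is unknown, $\{e_t\}$ is a noise sequence, and $\{f_t\}$ consists of zeros and occasional gross errors. A standard way to estimate $\theta^o$ is to solve
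$$\operatorname*{minimize}_{\theta\in\mathbb R^n}\ J(\theta),\qquad J(\theta)=\sum_{t=1}^N|y_t-x_t^\top\theta|.\tag{2}$$
Exact recovery means that $\theta^o$ is the only solution of (2). Bako and Ohlsson [2, Theorem 4] give necessary and sufficient conditions for a vector to be a solution, and to be the only one. Their exact recovery guarantees for (2) are derived from that theorem.

The conditions come in two forms: an inequality in every direction, and the existence of multipliers in $[-1,1]$. The difficulty is to produce the multipliers and, for uniqueness, to keep enough of them away from $\pm1$.

**Connection to $\ell_1$ approximation.** The optimality conditions are classical, in both the directional form [8] and the multiplier form [11]. In [2] the multipliers are supplied by the sum rule for subdifferentials, and uniqueness is handled by a separate perturbation argument. That argument has a gap, which we describe in Section 4.

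**Connection to compressive sensing.** Several proofs exist for the analogous uniqueness conditions in basis pursuit and related polyhedral problems.

- Zhang, Yin and Cheng [12] obtain multipliers by linear programming duality, then move them off the boundary with a second primal–dual pair.
- Gilbert [7] gives a short proof using the interior of the subdifferential and the calculus of relative interiors.
- Mousavi and Shen [9] localize the cost and apply a theorem of the alternative, which they derive from strong duality.
- Foucart and Rauhut [6, Section 4.4] use compactness to gain a constant below one in the directional inequality, and then apply convex duality.

Each of these takes the existence of the multipliers from a theorem of convex analysis.

**Contributions of this paper.** We construct the multipliers directly. The proof needs only compactness in finite dimension and the fact that the gradient of a smooth function vanishes at an unconstrained minimizer. The multipliers appear as slopes of the hyperbola $u\mapsto\sqrt{1+u^2}$, so they lie strictly between $-1$ and $1$ automatically. Uniqueness, which costs an extra argument in the works above, thus becomes the immediate case, and optimality is its limit.

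The device of minimizing a smooth function to obtain multipliers is borrowed. It is used, with exponentials, in the proof of Gordan's theorem in [3, Section 2.2], following Hiriart-Urruty, and in Rogers' construction of martingale measures [10]. Smoothing $|u|$ by a hyperbola is an old numerical technique [4]. Steps 1 and 2 of our proof are standard. The contribution is Step 3, which we have not seen used for this theorem.

**Outline of this paper.** Section 2.1 contains the theorem and its complete proof. Section 2.2 deduces the computable outlier bounds of [2]. Section 3 treats vector outputs, Section 4 works out an example, and Section 5 concludes.

### 1.2 Notations

Let $X=[x_1\ \cdots\ x_N]$. For an index set $S$, the matrix $X_S$ consists of the columns indexed by $S$, and $X_{\ne k}$ is $X$ without its $k$-th column. The sets $\mathbb I^+(\theta)$, $\mathbb I^-(\theta)$ and $\mathbb I^0(\theta)$ collect the indices at which $x_t^\top\theta-y_t$ is positive, negative and zero, respectively.

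*Conventions.* Empty sums, the norm of an empty vector and the rank of an empty matrix are zero. An infeasible minimization problem has value $+\infty$.

*Matrices.* We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ is the associated norm.

## 2 Nonsmooth estimation with a scalar output

### 2.1 Solution to the $\ell_1$ problem

No assumption is made on the data. Fix $\theta^\star\in\mathbb R^n$ and put
$$I=\mathbb I^0(\theta^\star),\qquad z=\sum_{t\in\mathbb I^+(\theta^\star)}x_t-\sum_{t\in\mathbb I^-(\theta^\star)}x_t .$$

**Theorem 1 (Optimality and uniqueness [2, Theorem 4]).** *Each of the following statements is equivalent to $\theta^\star$ being a solution of (2).*

- **S1.** *There are $\lambda_t\in[-1,1]$, $t\in I$, with $z=\sum_{t\in I}\lambda_tx_t$.*
- **S2.** *$|z^\top\eta|\le\sum_{t\in I}|x_t^\top\eta|$ for every $\eta\in\mathbb R^n$.*
- **S3.** *$\min\{\|\alpha\|_\infty: z=X_I\alpha\}\le1$.*

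*Each of the following statements is equivalent to $\theta^\star$ being the unique solution of (2).*

- **S1′.** *S1 holds with some multipliers for which $\operatorname{rank}(X_S)=n$, where $S=\{t\in I:|\lambda_t|<1\}$.*
- **S2′.** *The inequality in S2 is strict for every $\eta\ne0$.*

**Proof.** S3 restates S1, because a norm attains its minimum on a nonempty closed set. Define
$$D(\eta)=\sum_{t\in I}|x_t^\top\eta|-z^\top\eta,\qquad c=\min_{\|\eta\|_2=1}D(\eta).$$
The function $D$ is positively homogeneous, so $D(\eta)\ge c\|\eta\|_2$. Considering both $\eta$ and $-\eta$, we see that S2 means $c\ge0$ and S2′ means $c>0$.

**Step 1: optimality $\Leftrightarrow$ S2, and uniqueness $\Leftrightarrow$ S2′.** For $a\ne0$ we have $|a-b|\ge|a|-\operatorname{sign}(a)\,b$, with equality if $|b|\le|a|$. Apply this to $a=x_t^\top\theta^\star-y_t$ and $b=x_t^\top\eta$ for each $t\notin I$. Summing, and adding the terms with $t\in I$, gives
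$$J(\theta^\star-\eta)-J(\theta^\star)\ge D(\eta),\quad\text{with equality for all small }\eta.\tag{3}$$
Hence $\theta^\star$ is a solution exactly when $c\ge0$, and the unique solution exactly when $c>0$.

**Step 2: S1 $\Rightarrow$ S2, and S1′ $\Rightarrow$ S2′.** Under S1,
$$D(\eta)\ge\sum_{t\in I}(1-|\lambda_t|)\,|x_t^\top\eta|\ge0 .$$
If $\operatorname{rank}(X_S)=n$ and $\eta\ne0$, some term with $t\in S$ is positive.

**Step 3: S2′ $\Rightarrow$ S1′, and S2 $\Rightarrow$ S1.** Take $\varepsilon\ge0$ with $c+\varepsilon>0$. The smooth function
$$G_\varepsilon(\eta)=\sum_{t\in I}\sqrt{1+(x_t^\top\eta)^2}\;-\;z^\top\eta\;+\;\varepsilon\sqrt{1+\|\eta\|_2^2}$$
is at least $D(\eta)+\varepsilon\|\eta\|_2\ge(c+\varepsilon)\|\eta\|_2$, so it has a minimizer $\bar\eta$. The gradient of its last term has norm at most $\varepsilon$. Therefore $\nabla G_\varepsilon(\bar\eta)=0$ gives
$$\Big\|z-\sum_{t\in I}\lambda_tx_t\Big\|_2\le\varepsilon,\qquad \lambda_t=\frac{x_t^\top\bar\eta}{\sqrt{1+(x_t^\top\bar\eta)^2}}\in(-1,1).\tag{4}$$

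Under S2′ we may take $\varepsilon=0$. Then (4) is S1 with $S=I$. Also $\operatorname{rank}(X_I)=n$, since S2′ excludes $X_I^\top\eta=0$ for $\eta\neq0$. This proves S1′.

Under S2 we may take any $\varepsilon>0$. By (4), the minimum of $\|z-X_I\lambda\|_2$ over the compact cube $[-1,1]^I$ is zero. This proves S1. $\square$

The proof gives two further facts.

- When the solution is unique, all the multipliers can be taken in $(-1,1)$. Formula (4) computes them from one unconstrained smooth minimization in $n$ variables.
- By (3), a unique solution satisfies $J(\theta)\ge J(\theta^\star)+c\|\theta-\theta^\star\|_2$ for all $\theta$, and $c>0$ is the best such constant.

### 2.2 Sufficient conditions for exact recovery

Suppose that $\operatorname{rank}(X_{\ne k})=n$ for every $k$. With $P=X^\top(XX^\top)^{-1}X$, define
$$r=\max_kP_{kk},\qquad \xi=\max_k\,\min\{\|\gamma\|_\infty:x_k=X_{\ne k}\gamma\}.$$
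Both numbers are positive because $X\neq0$. Theorem 11 of [2] guarantees recovery when the number of nonzero residuals is below $1/(2r)$ or below $(1+1/\xi)/2$. The next statement contains both guarantees, and shows that the first threshold never exceeds the second. The estimate involving $\xi$ in its proof is that of [2]; see also [1].

**Corollary 2 (Computable outlier bounds).** *If $N-|\mathbb I^0(\theta^\star)|<\frac12(1+1/\xi)$, then $\theta^\star$ is the unique solution of (2). Moreover, $1/r\le1+1/\xi$.*

**Proof.** Let $\eta\ne0$ and $s=\|X^\top\eta\|_1>0$. The definition of $\xi$ gives $|x_k^\top\eta|\le\xi\,(s-|x_k^\top\eta|)$, that is, $|x_k^\top\eta|\le s/(1+1/\xi)$. Hence
$$|z^\top\eta|\le\sum_{k\notin I}|x_k^\top\eta|<\frac s2<\sum_{k\in I}|x_k^\top\eta|,$$
which is S2′.

The second claim is trivial if $r\ge1$, so let $r<1$. Since $P$ is positive semidefinite, $|P_{tk}|\le r$ for all $t,k$. From $X=XP$ we get
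$$x_k=\sum_{t\ne k}\frac{P_{tk}}{1-P_{kk}}\,x_t .$$
Thus $\xi\le r/(1-r)$, which is the claim. $\square$

## 3 Extension to multivariable systems

Now let $y_t\in\mathbb R^m$, and consider the cost $J(A)=\sum_t\|y_t-Ax_t\|_2$ on $\mathbb R^{m\times n}$. For a fixed $A^\star$, put
$$I=\{t:y_t=A^\star x_t\},\qquad Z=\sum_{t\notin I}\frac{y_t-A^\star x_t}{\|y_t-A^\star x_t\|_2}\,x_t^\top .$$
Call $A^\star$ a *sharp* minimizer if there is $\kappa>0$ such that $J(A)\ge J(A^\star)+\kappa\|A-A^\star\|_F$ for all $A$. A sharp minimizer is the unique minimizer.

**Theorem 3 (Sum-of-norms problem).** *Each of the following statements is equivalent to $A^\star$ minimizing $J$.*

- **T1.** *There are $\beta_t\in\mathbb R^m$, $t\in I$, with $\|\beta_t\|_2\le1$ and $Z=\sum_{t\in I}\beta_tx_t^\top$.*
- **T2.** *$|\langle Z,\Lambda\rangle|\le\sum_{t\in I}\|\Lambda x_t\|_2$ for every $\Lambda\in\mathbb R^{m\times n}$.*
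- **T3.** *The minimum of $\max_{t\in I}\|\beta_t\|_2$ subject to $Z=\sum_{t\in I}\beta_tx_t^\top$ is at most $1$.*

*Each of the following statements is equivalent to $A^\star$ being a sharp minimizer.*

- **T1′.** *T1 holds with some multipliers for which $\{x_t:t\in I,\ \|\beta_t\|_2<1\}$ spans $\mathbb R^n$.*
- **T2′.** *The inequality in T2 is strict for every $\Lambda\ne0$.*

**Proof.** T3 restates T1. Let $D(\Lambda)=\sum_{t\in I}\|\Lambda x_t\|_2-\langle Z,\Lambda\rangle$, and let $c$ be its minimum on $\|\Lambda\|_F=1$. Then T2 means $c\ge0$ and T2′ means $c>0$.

For $a\ne0$ we have $\|a-b\|_2\ge\|a\|_2-a^\top b/\|a\|_2$, and the two sides differ by $o(\|b\|_2)$ as $b\to0$. Hence $J(A^\star+\Lambda)-J(A^\star)\ge D(\Lambda)$, with difference $o(\|\Lambda\|_F)$. So $A^\star$ is a minimizer exactly when $c\ge0$, and a sharp one exactly when $c>0$.

Under T1 we have $D(\Lambda)\ge\sum_{t\in I}(1-\|\beta_t\|_2)\|\Lambda x_t\|_2$. This gives T1 $\Rightarrow$ T2 and T1′ $\Rightarrow$ T2′.

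Conversely, if $\varepsilon\ge0$ and $c+\varepsilon>0$, the function
$$\sum_{t\in I}\sqrt{1+\|\Lambda x_t\|_2^2}-\langle Z,\Lambda\rangle+\varepsilon\sqrt{1+\|\Lambda\|_F^2}$$
is at least $(c+\varepsilon)\|\Lambda\|_F$ and has a minimizer $\bar\Lambda$. Its gradient vanishes there, so
$$\Big\|Z-\sum_{t\in I}\beta_tx_t^\top\Big\|_F\le\varepsilon,\qquad\beta_t=\frac{\bar\Lambda x_t}{\sqrt{1+\|\bar\Lambda x_t\|_2^2}},\qquad\|\beta_t\|_2<1 .$$
Under T2, letting $\varepsilon\to0$ gives T1 by compactness. Under T2′, take $\varepsilon=0$. Testing T2′ on $\Lambda=u\eta^\top$ with $u,\eta\ne0$ shows that $\operatorname{rank}(X_I)=n$, and T1′ follows. $\square$

**Remark 4 (Unique and sharp minimizers).** Theorem 18 of [2], whose proof is omitted there, asserts that T1′ and T2′ are also necessary for uniqueness. This can fail with vector outputs. Take $m=2$, $n=1$, $x_t=1$, and the four outputs $(\pm1,0)$, $(0,\pm1)$. The triangle inequality, applied to each opposite pair, gives $J\ge4$ with equality only at the origin. The minimizer is unique, but $I$ is empty, so T1′ and T2′ fail. The distinction between unique and sharp minimizers of sums of norms is studied in [5].

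## 4 Illustration

Take $m=n=1$ and $x_t=1$ for all $t$. Let $y_1=y_2=0$, and let $k$ further outputs be negative. At $\theta^\star=0$ we have $I=\{1,2\}$, $z=k$ and $c=2-k$. Here
$$G_\varepsilon(\eta)=(2+\varepsilon)\sqrt{1+\eta^2}-k\eta,$$
and (4) gives $\lambda_1=\lambda_2=k/(2+\varepsilon)$ whenever $c+\varepsilon>0$.

| Outliers | Status of $\theta^\star$ | Behavior of $G_0$ | Multipliers |
|---|---|---|---|
| $k=0,1$ | unique solution | attains its minimum | $k/2$ |
| $k=2$ | one of many solutions | bounded below, no minimizer | tend to $1$ as $\varepsilon\to0$ |
| $k\ge3$ | not a solution | unbounded below | none |

The case $k=2$ shows why Step 3 needs the term in $\varepsilon$.

The case $k=0$ shows why S1′ must refer to *some* choice of multipliers. The pair $(\lambda_1,\lambda_2)=(1,-1)$ satisfies S1 with $S=\emptyset$, although $J(\theta)=2|\theta|$ has a unique minimizer. The necessity argument in [2] infers non-uniqueness from a single choice with $\operatorname{rank}(X_S)<n$, so it fails on this example. Step 3 closes the gap by constructing a suitable choice.

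## 5 Conclusion

The characterization of the $\ell_1$ estimator follows from two elementary inequalities and one gradient computation. Replacing the absolute values at the exactly fitted points by hyperbolas yields the multipliers, together with the strict bounds needed for uniqueness. For several outputs, the same proof characterizes minimizers and sharp minimizers.
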